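\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\be{\boldsymbol{e}}
\def\M{{\boldsymbol{M}}}
\def\A{{\boldsymbol{A}}}
\def\eps{\varepsilon}
\def\K{\mathcal{K}}
\def\G{\mathcal{G}}
\def\Q{\mathcal{Q}}
\def\Ex{\mathcal{E}}
\def\Rad{\mathfrak{R}}
\def\kl{{\rm kl}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Optimal Sample Complexity of\\ Linear Distance Metric Learning with Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear distance metric learning with noisy labels, pairs of points in $\R^d$ are marked close or far by a noisy comparison of an unknown Mahalanobis distance with a threshold. Alishahi, Little, and Phillips showed that $\tilde O(d^2/\eps^2)$ pairs suffice to come within $\eps$ of the optimal loss, and that $\tilde O(18^{4d}/\eps^4)$ pairs suffice to recover the metric within $\eps$ in spectral norm. We determine both sample complexities up to constant factors, under the same assumptions. For a metric of rank at most $r$ and failure probability $\delta$, they are $\Theta((r\min\{d,1/\eps\}+\log\frac1\delta)/\eps)$ and $\Theta(d^2(d+\log\frac1\delta)/\eps^2)$. The second is attained by solving an unconstrained convex problem and then clipping eigenvalues. The order of these steps matters: the maximum likelihood estimator over positive semi-definite matrices can need $d$ times more data. Finally, when all pairs among $n$ points receive independently perturbed labels, the parameter error decays as $1/n$. This answers a question of the same authors for that label model.
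\end{abstract}

\section{Introduction}\label{sec:intro}

Distance metric learning (DML) looks for a notion of distance that agrees with given judgments of similarity. In its linear form, the distance is $\|\x-\y\|_\M=\sqrt{(\x-\y)^\top\M(\x-\y)}$ for a positive semi-definite (p.s.d.) matrix $\M$. Writing $\M=\A\A^\top$ shows that this is the Euclidean distance after the map $\x\mapsto\A^\top\x$, which lowers the dimension when $\M$ has low rank. There are two different things one may want from a learned matrix:
\begin{itemize}
\item It should predict new labels well. This is measured by a loss.
\item It should be close to the true matrix in spectral norm. Then its eigenvalues can be interpreted, and the small ones can be discarded.
\end{itemize}
\citet{ALP} proved guarantees of both kinds in a natural model of label noise. Their bound for the second task is exponential in the dimension, and neither bound comes with a lower bound. In this work we find the number of samples that each task requires.

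\subsection{Formulation}
We see $N$ i.i.d. differences $\z_i=\x_i-\y_i\in\R^d$ with an unknown density $f$ of bounded support. The label $\ell_i$ is $+1$ (Far) if $\|\z_i\|^2_{\M^*}+\eta_i\ge\tau^*$ and $-1$ (Close) otherwise. The noise terms $\eta_i$ are i.i.d., independent of the $\z_i$, and symmetric with a known distribution function $\Phi$. For $\theta=(\M,\tau)$ put
\[
q_\theta(\z)=\z^\top\M\z-\tau,\qquad L_\theta(\z,\ell)=-\log\Phi(\ell\, q_\theta(\z)),\qquad \|\theta\|=\|\M\|_2+|\tau|.
\]
The empirical loss is $R_N(\theta)=\frac1N\sum_iL_\theta(\z_i,\ell_i)$ and the true loss is $R(\theta)=\E L_\theta(\z,\ell)$. With $\theta^*=(\M^*,\tau^*)$, our two error measures are the excess loss $\Ex(\theta)=R(\theta)-R(\theta^*)$ and the parameter error $\|\theta-\theta^*\|$.

\subsection{Our core results}
In this summary the noise distribution and the constants in the assumptions of Section~\ref{sec:model} are fixed, and $\eps$ is below a constant that depends only on them. Table~\ref{tbl:summary} compares the bounds.

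\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Goal & \citet{ALP} & This paper\\
\midrule
Excess loss $\eps$, $\rank\M^*\le r$ & $O\big(\frac{d^2\log(d/\eps)+\log(1/\delta)}{\eps^2}\big)$ & $\Theta\big(\frac{r\min\{d,1/\eps\}+\log(1/\delta)}{\eps}\big)$\\[6pt]
Parameter error $\eps$ & $\tilde O\big(\frac{18^{4d}}{\eps^4}\big)$ & $\Theta\big(\frac{d^2(d+\log(1/\delta))}{\eps^2}\big)$\\
\bottomrule
\end{tabular}
\caption{Number of labeled pairs for success probability $1-\delta$. The middle column is Theorems 5 and 11 of \citet{ALP}, in the numbering of the arXiv version. In the second row both papers assume that $f$ is bounded below on the unit ball.}
\label{tbl:summary}
\end{table}

\begin{itemize}
\item The minimizer of $R_N$ over bounded matrices of rank at most $r$ attains the first bound for every $f$, and no estimator does better in the worst case (Theorems~\ref{thm:loss} and~\ref{thm:losslower}). With no rank assumption, the leading term is $\min\{d^2/\eps,\,d/\eps^2\}$.
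\item A convex method that does not know $f$ attains the second bound, and the lower bound holds already for rank one (Theorems~\ref{thm:rec} and~\ref{thm:reclower}). Truncating its output reduces the dimension with the same number of samples (Corollary~\ref{cor:rank}).
\item For parameter recovery, the p.s.d. minimizer of $R_N$ studied by \citet{ALP} needs $O(d^4/\eps^2)$ samples at fixed $\delta$. This order is exact as $\eps\to0$ for Logistic noise, so a different estimator is necessary (Theorem~\ref{thm:psd}).
\item \citet{ALP} ask whether using all $\binom n2$ dependent pairs among $n$ points can improve the rate from $1/\sqrt n$ to $1/n$. It can when each pair has its own noise term. For points uniform in a ball and fixed $\delta$, the number of points needed is $\Theta(d^{3/2}/\eps)$ (Theorem~\ref{thm:pairs}).
\end{itemize}
For $r=d$ and Logistic noise, the upper bound in the first row also follows from general results in learning theory, with a constant that is exponential in the inverse noise scale. Section~\ref{sec:related} gives the details and credits the techniques we use.

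\subsection{Outline}
Section~\ref{sec:model} lists the assumptions and two of their consequences. Section~\ref{sec:loss} treats the loss and Section~\ref{sec:rec} treats the parameters. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and what remains open. The standard inequalities that we cite, labeled (F1)--(F4), are stated in Appendix~\ref{app:tools}. The longer proofs are in the other appendices.

\section{Model and Key Observations}\label{sec:model}

\subsection{Data and Model Assumptions}
We adopt the model of \citet{ALP}. Throughout, $d\ge2$, $1\le r\le d$ and $0<\delta\le1/8$, and $|\cdot|$ is the Euclidean norm. Let $V$ be the space of pairs $(\M,\tau)$ with $\M$ symmetric and $\tau$ real. Its dimension is $p=\binom{d+1}2+1\le d^2$. We assume
\begin{equation}\tag{Model Assumption}
\theta^*\in\K_r=\{(\M,\tau):\ 0\preceq\M\preceq\beta I,\ \rank\M\le r,\ 0\le\tau\le B\},
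\end{equation}
\begin{equation}\tag{Data Assumption}
|\z|^2\le F\ \text{ almost surely},\qquad 0<B\le b:=\beta F.
\end{equation}
The case $r=d$ is the original model. We choose units so that $F\ge1$. Then $|q_\theta(\z)|\le F\|\theta\|$ for $\theta\in V$, and $|q_\theta(\z)|\le b$ for $\theta\in\K_d$.

The noise is always \emph{simple} in the sense of \citet{ALP}. This means that its density $\varphi$ is even, continuous and positive, and that $-\log\Phi$ is convex and $\zeta$-Lipschitz on $[-b,b]$. We take $\zeta\ge1$ and set
\[
\omega=\min_{|u|\le b}\varphi(u),\qquad T=-\log\Phi(-b)\ge\log2,\qquad \Lambda=\log(e\zeta/\omega)\ge1 .
\]
For Logistic noise, $\zeta=1$ and $T,\Lambda=O(1+b)$. For Normal, Laplace and Hyperbolic secant noise, $\zeta$, $T$ and $\Lambda$ also grow at most polynomially in $b$. The letters $c,C$ denote positive constants that depend only on the function $\varphi$ and may change from line to line. In particular they do not depend on $d,r,f,\beta,B,F$.

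Let $U$ be the uniform density on the unit ball. To express recovery bounds in terms of $d$, we use the same condition as \citet{ALP}, who write $C(d)$ for our $\kappa$:
\begin{equation}\tag{Ball Assumption}
f\ge\kappa\,U\quad\text{for some }\kappa\in(0,1].
\end{equation}
It is assumed only where we say so. The remaining mass $1-\kappa$ may lie anywhere in $\{|\z|^2\le F\}$.

\subsection{Regularity of Simple Noise}
Let $\kl(u,v)$ be the Kullback--Leibler divergence between the Bernoulli distributions with means $\Phi(u)$ and $\Phi(v)$, in this order. Then $\Ex(\theta)=\E\,\kl(q_{\theta^*}(\z),q_\theta(\z))$. The next lemma shows that simple noise has all the smoothness and curvature that we need.

\begin{lemma}\label{lem:noise}
Let $u,v\in[-b,b]$, and let $J$ be the closed interval between them.
\begin{enumerate}
\item[(i)] $\varphi(u)\le\zeta$ and $|\log\varphi(u)-\log\varphi(v)|\le\zeta|u-v|$.
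\item[(ii)] $2\varphi(0)\le\varphi(u)/(\Phi(u)\Phi(-u))\le2\zeta$.
\item[(iii)] $\varphi(0)(u-v)^2\min_J\varphi\le\kl(u,v)\le\zeta(u-v)^2\max_J\varphi$.
\item[(iv)] If $\ell\in\{\pm1\}$ equals $1$ with probability $\Phi(u)$, then $\E\log^2\frac{\Phi(\ell u)}{\Phi(\ell v)}\le4T\,\kl(u,v)$.
\end{enumerate}
\end{lemma}

\subsection{Quadratic Forms on the Ball}
The exponential factor in Table~\ref{tbl:summary} comes from comparing $\|\theta\|$ with the values of $q_\theta$ on a small part of the ball. A second moment calculation on the whole ball loses only a factor of order $d$.

\begin{lemma}\label{lem:ball}
Let $\theta=(\M_0+sI,\tau)\in V$ with $\tr\M_0=0$. Then
\begin{equation}\label{eq:ball}
\E_Uq_\theta^2=\frac{2\|\M_0\|_F^2}{(d+2)(d+4)}+\frac{4d\,s^2}{(d+2)^2(d+4)}+\Big(\frac{sd}{d+2}-\tau\Big)^2\ \ge\ \frac{\|\theta\|^2}{27d^2}.
\end{equation}
Also, $\E_U\langle\bu,\z\rangle^4\le3/d^2$ for every unit vector $\bu$.
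\end{lemma}
Both lemmas are proved in Appendix~\ref{app:basic}.

\section{Noisy Observations and Optimal Sample Complexity}\label{sec:loss}

\subsection{Upper Bound for the Empirical Minimizer}
The set $\K_r$ is not convex for $r<d$. Moreover, an arbitrary density induces a norm on $V$ that can be very far from the Frobenius norm. We therefore begin with a packing bound for low-rank matrices that holds in every Euclidean geometry.

\begin{lemma}\label{lem:pack}
Let $\Pi$ be a linear map from $V$ to a Euclidean space, and let $0<\alpha\le s$. Suppose that $K$ points of $\Pi(\K_r)$ lie in a ball of radius $s$ and have pairwise distances at least $\alpha$. Then $\log K\le8rd\log(10s/\alpha)$.
\end{lemma}
\begin{proof}
Rescale $\Pi$ so that $s=1$, assume $K\ge2$, and call the points $\y_1,\dots,\y_K$. Let $m=\lceil4\alpha^{-2}\log K\rceil$. For $\A\in\R^{d\times r}$ and $\tau\in\R$ define
\[
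P_j(\A,\tau)=\Big(1-\tfrac14\big|\Pi(\A\A^\top,\tau)-\y_j\big|^2\Big)^m .
\]
This is a polynomial of degree at most $4m$ in $k=rd+1$ variables. Choose $(\A_i,\tau_i)$ with $\Pi(\A_i\A_i^\top,\tau_i)=\y_i$. The matrix $(P_j(\A_i,\tau_i))_{i,j}$ has unit diagonal, and its other entries lie between $0$ and $e^{-m\alpha^2/4}\le1/K$. It is strictly diagonally dominant, so the $P_j$ are linearly independent. Hence $K\le\binom{4m+k}{k}\le(e(1+4m/k))^k$. With $x=(\log K)/k$ this gives
\[
e^x\le e(5+16x)/\alpha^2\le32e\cdot e^{x/2}/\alpha^2 .
\]
So $e^{x/2}\le(10/\alpha)^2$, and the claim follows from $k\le2rd$.
\end{proof}

Let $\Rad(\G)$ be the Rademacher complexity of a class $\G$, as defined in (F2). For $\rho>0$ set
\[
\G_\rho=\{L_\theta-L_{\theta^*}:\ \theta\in\K_r,\ \Ex(\theta)\le\rho\}.
\]
Every $g\in\G_\rho$ satisfies $|g|\le T$, and $\E g^2\le4T\rho$ by Lemma~\ref{lem:noise}(iv). In Appendix~\ref{app:local} we derive the following from Lemma~\ref{lem:pack}.

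\begin{lemma}\label{lem:local}
For all $\rho>0$ we have $\Rad(\G_\rho)\le6\zeta b\sqrt{r/N}$. If $\rho\ge\bar\rho:=T\Lambda rd/N$, then also $\Rad(\G_\rho)\le C\sqrt{\rho\bar\rho}$.
\end{lemma}

\begin{theorem}\label{thm:loss}
Let $\eps>0$ and
\[
N\ge\frac{C}{\eps}\Big(r\min\Big\{T\Lambda d,\ \frac{\zeta^2b^2}{\eps}\Big\}+T\log\frac1\delta\Big).
\]
With probability at least $1-\delta$, every minimizer $\hat\theta$ of $R_N$ over $\K_r$ satisfies $\Ex(\hat\theta)\le\eps$.
\end{theorem}
\begin{proof}
Call the constant in the hypothesis $C_1$. For $j\ge1$ let $\rho_j=2^j\eps$ and $x_j=2^j\log(1/\delta)$. The hypothesis gives either $\bar\rho\le\eps/C_1$ or $\zeta b\sqrt{r/N}\le\eps/\sqrt{C_1}$. In both cases Lemma~\ref{lem:local} gives $\Rad(\G_{\rho_j})\le\rho_j/16$ when $C_1$ is large. Also $Tx_j/N\le\rho_j/C_1$. Let $P_N$ denote the sample average. By (F1) and (F2), with probability at least $1-\delta^{2^j}$,
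\[
\sup_{g\in\G_{\rho_j}}|P_Ng-\E g|\le4\Rad(\G_{\rho_j})+C\Big(\sqrt{\frac{T\rho_jx_j}{N}}+\frac{Tx_j}N\Big)\le\frac{\rho_j}2 .
\]
With probability at least $1-\delta$ this holds for all $j$. Any $\theta\in\K_r$ with $\Ex(\theta)>\eps$ has $\rho_j/2<\Ex(\theta)\le\rho_j$ for some $j$. Then $R_N(\theta)-R_N(\theta^*)\ge\Ex(\theta)-\rho_j/2>0$, so $\theta$ is not a minimizer.
\end{proof}

For $r=d$ the minimization is a convex problem. The branch $r\zeta^2b^2/\eps^2$ uses the rank only through $\|\M\|_F\le\beta\sqrt r$. It therefore remains valid when the rank constraint is replaced by this convex one.

\subsection{A Matching Lower Bound}
To show that both branches are needed, we hide about $rk$ signs in a matrix of rank at most $r$. The bound on the spectral norm allows each sign to shift one squared distance by about $B/\sqrt k$. We then choose $k\le d/2$ as large as the accuracy permits.

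\begin{theorem}\label{thm:losslower}
Let $0<\eps\le c\min\{1,B^2\}$. There is a density $f$ satisfying the Data Assumption with the following property. If an estimator, which may know $f$, has excess loss at most $\eps$ with probability at least $1-\delta$ for every $\theta^*\in\K_r$, then
\[
N\ge\frac c\eps\Big(r\min\Big\{d,\ \frac{B^2}{\eps}\Big\}+\log\frac1\delta\Big).
\]
\end{theorem}
\begin{proof}
There is an absolute constant $C_0\ge1$ such that, for all $k'\le k$, at least $90\%$ of the $k'\times k$ sign matrices have spectral norm at most $C_0\sqrt k$ \citep[Theorem 4.4.5]{Ver}. Let $a=C_1\sqrt\eps$, with $C_1$ chosen below, and put
\[
\gamma=4a/B,\qquad k=\big\lfloor\min\{d/2,\ (C_0\gamma)^{-2}\}\big\rfloor,\qquad s=\min\{r,\lfloor d/2\rfloor\},\qquad k'=\min\{s,k\}.
\]
The bound on $\eps$ ensures that $a\le1/2$ and $k\ge1$.

In an $s\times(d-s)$ array, fix $\lfloor s/k'\rfloor$ blocks of size $k'\times k$ that share no row or column. They fit, because they use at most $\max\{s,k\}\le d-s$ columns. Together they contain $m\ge sk/2\ge cr\min\{d,B^2/\eps\}$ positions. Consider the matrices $S$ with entries $\pm1$ in these positions and $0$ elsewhere. At least $0.9^m2^m$ of them satisfy $\|S\|_2\le C_0\sqrt k\le1/\gamma$. A Hamming ball of radius $m/8$ contains at most $1.5^m$ sign patterns. Choosing greedily, we obtain $K\ge1.2^m$ matrices with this norm bound, any two of which differ in more than $m/8$ positions. For each of them define $\theta_S=(\M_S,\tau)$ by
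\[
\M_S=\frac{B}{2F}\,[\,I_s\ \ \gamma S\,]^\top[\,I_s\ \ \gamma S\,],\qquad \tau=\frac B8(1+\gamma^2k').
\]
Here $\rank\M_S=s\le r$, $\|\M_S\|_2\le B/F\le\beta$ and $\tau\le B/4$, so $\theta_S\in\K_r$.

For each of the $m$ positions $(i,j)$ let $\z_{ij}=\frac{\sqrt F}2(\be_i+\be_{s+j})$. Column $j$ of $S$ has exactly $k'$ nonzero entries, so
\[
q_{\theta_S}(\z_{ij})=\frac B8\big(1+2\gamma S_{ij}+\gamma^2k'\big)-\tau=aS_{ij}.
\]
Let $f$ be uniform on a union of disjoint balls of equal radius centered at the $\z_{ij}$. We take the radius so small that $|\z|^2\le F$ and $S_{ij}q_{\theta_S}(\z)\in[a/2,2a]$ on the ball around $\z_{ij}$, for every $S$.

For $u,v\in[-1,1]$, comparison with the $\chi^2$-divergence gives $\kl(u,v)\le C(u-v)^2$. So the distributions of the sample under any two $\theta_S$ have divergence at most $CNa^2$. For such $u,v$ and every $w\in\R$, Pinsker's inequality gives
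\[
\kl(u,w)+\kl(v,w)\ge(\Phi(u)-\Phi(v))^2\ge c(u-v)^2 .
\]
Hence the excess losses of any one predictor under $\theta_S$ and under $\theta_{S'}$, for $S\ne S'$, add up to at least $ca^2/8$. This exceeds $2\eps$ when $C_1$ is large. The estimator therefore identifies $S$ with probability at least $1-\delta$, and (F4) gives $CN\eps\ge m\log1.2+\log(1/\delta)$.
\end{proof}

\section{Algorithms, Parameter Recovery, and Dimensionality Reduction}\label{sec:rec}

Under the Ball Assumption, Lemmas~\ref{lem:noise}(iii) and~\ref{lem:ball} give
\begin{equation}\label{eq:growth}
\Ex(\theta)\ge\frac{\varphi(0)\,\kappa\omega}{27d^2}\,\|\theta-\theta^*\|^2\qquad\text{for all }\theta\in\K_d .
\end{equation}
Together with Theorem~\ref{thm:loss}, this recovers $\theta^*$ from $O(d^4/\eps^2)$ samples. To save another factor of $d$, we need an estimator whose error is spread over many eigenvalues.

\subsection{How to Estimate the Parameters}
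Let $\Psi$ be a twice differentiable function such that $\Psi'=\Phi$ on $[-b,b]$, $\Psi''>0$, and $\log\Psi''$ is $\zeta$-Lipschitz on $\R$. By Lemma~\ref{lem:noise}(i), one choice is to let $\Psi''$ equal $\varphi$ on $[-b,b]$ and $\varphi(b)$ elsewhere. Put $y_i=(1+\ell_i)/2$. The algorithm has two steps.
\begin{enumerate}
\item Find the minimizer $\tilde\theta=(\tilde\M,\tilde\tau)$, over the whole space $V$, of the convex function
\[
Q(\theta)=\sum_{i=1}^N\big[\Psi(q_\theta(\z_i))-y_i\,q_\theta(\z_i)\big].
\]
If there is no unique minimizer, set $\tilde\theta=0$.
\item Clip the eigenvalues of $\tilde\M$ to $[0,\beta]$ and clip $\tilde\tau$ to $[0,B]$. Return the result $\bar\theta=(\bar\M,\bar\tau)$.
\end{enumerate}
The function $Q$ is the matching loss of \citet{AHW}. For Logistic noise we may take $\Psi(u)=\log(1+e^u)$, and then $Q=NR_N$. In that case our only change to the method of \citet{ALP} is to impose the constraints after the minimization. By Weyl's inequality, clipping moves each eigenvalue by at most $\|\tilde\M-\M^*\|_2$. It moves $\tilde\tau$ by at most $|\tilde\tau-\tau^*|$. Therefore
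\begin{equation}\label{eq:clip}
\|\bar\theta-\theta^*\|\le2\|\tilde\theta-\theta^*\|.
\end{equation}

\subsection{How Well Can $(\M^*,\tau^*)$ Be Recovered?}
We first treat fixed vectors $\z_i$. The linear approximation to $\tilde\theta-\theta^*$ is a sum of independent centered terms, and its spectral norm is easy to bound. The difficulty is the remainder, because there are about $d^2$ parameters and we allow only about $d^3$ samples. We control it through a fourth moment of the linear term.

\begin{lemma}\label{lem:fixed}
Fix $\z_1,\dots,\z_N$ with $|\z_i|^2\le F$, and draw their labels independently from the model. Let $w_i=\varphi(q_{\theta^*}(\z_i))$ and $t=d+\log(1/\delta)$. Suppose that $a>0$ satisfies $\zeta Fa\sqrt t\le c$ and
\[
\|\theta\|^2\le a^2\sum_{i}w_i\,q_\theta(\z_i)^2\qquad\text{for all }\theta\in V.
\]
Then $\|\bar\theta-\theta^*\|\le Ca\sqrt t$ with probability at least $1-\delta/2$.
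\end{lemma}
\begin{proof}
Identify $V$ with $\R^p$ in such a way that $|\theta|^2=\sum_iw_iq_\theta(\z_i)^2$, and write $q_\theta(\z_i)=\langle\bv_i,\theta\rangle$. With $h=Fa$ we have
\[
\sum_iw_i\bv_i\bv_i^\top=I_p,\qquad \|\theta\|\le a|\theta|,\qquad |\bv_i|\le h,\qquad \zeta h\sqrt t\le c_1 .
\]
Here $c_1\le1$ is the constant in the hypothesis. The constants $C$ below do not depend on it. Let $q_i=q_{\theta^*}(\z_i)$, $\xi_i=y_i-\Phi(q_i)$ and $G=\sum_i\xi_i\bv_i$. The $\xi_i$ are independent and centered, $|\xi_i|\le1$, and $\E\xi_i^2\le Cw_i$ by Lemma~\ref{lem:noise}(ii). So for each unit vector $\bu\in\R^p$, the sum $\langle\bu,G\rangle$ has variance at most $C$, and its terms are bounded by $h\le t^{-1/2}$.

\emph{Step 1: the spectral norm of $G$.} Take a $\frac14$-net of the unit sphere in $\R^d$ with at most $9^d$ points. For symmetric $\M$, the norm $\|\M\|_2$ is at most twice the maximum of $|\x^\top\M\x|$ over the net. The linear functionals $\theta\mapsto\x^\top\M\x$ and $\theta\mapsto\tau$ have Euclidean norm at most $a$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/4$,
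\begin{equation}\label{eq:Gspec}
\|G\|\le Ca(\sqrt t+ht)\le Ca\sqrt t .
\end{equation}

\emph{Step 2: a fourth moment of $G$.} Define the norm $\|\theta\|_{(4)}=(\sum_iw_i\langle\bv_i,\theta\rangle^4)^{1/4}$, and note that $\|\theta\|_{(4)}\le\sqrt h\,|\theta|$. Expanding the fourth power shows that $\E\langle\bu,G\rangle^4\le C(1+h^2)\le C$ for unit $\bu$. Thus
\[
\E\|G\|_{(4)}^4\le C\sum_iw_i|\bv_i|^4\le Ch^2\sum_iw_i|\bv_i|^2=Ch^2p\le Ch^2d^2 .
\]
By duality, $\|\cdot\|_{(4)}$ is a supremum of linear functionals of Euclidean norm at most $\sqrt h$. So (F1) gives, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:G4}
\|G\|_{(4)}\le C\big(\sqrt{hd}+\sqrt{ht}+h^{3/2}t\big)\le C\sqrt{ht}.
\end{equation}

\emph{Step 3: the remainder.} Assume \eqref{eq:Gspec} and \eqref{eq:G4}. Let $\theta_1=\theta^*+G$, and let $\mathcal B$ be the Euclidean ball of radius $\sqrt t$ around $\theta_1$. If $c_1$ is small, every $\theta\in\mathcal B$ satisfies
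\begin{equation}\label{eq:inball}
\|\theta-\theta^*\|\le Ca\sqrt t\qquad\text{and}\qquad|q_\theta(\z_i)-q_i|\le Ch\sqrt t\le1/\zeta\quad\text{for all }i.
\end{equation}
Since $\log\Psi''$ is $\zeta$-Lipschitz and $\Psi''(q_i)=w_i$, for $|s|\le1/\zeta$ we have
\[
\Psi''(q_i+s)\ge w_i/e\qquad\text{and}\qquad|\Psi'(q_i+s)-\Psi'(q_i)-w_is|\le\zeta w_is^2 .
\]
The first inequality shows that $\nabla^2Q\succeq I_p/e$ on $\mathcal B$. Now let $g_i=\langle\bv_i,G\rangle$. As $\sum_iw_ig_i\bv_i=G=\sum_i\xi_i\bv_i$, the noise cancels against the linear term in the gradient at $\theta_1$:
\[
\nabla Q(\theta_1)=\sum_i\big[\Psi'(q_i+g_i)-y_i\big]\bv_i=\sum_i\big[\Psi'(q_i+g_i)-\Psi'(q_i)-w_ig_i\big]\bv_i .
\]
By the second inequality and Cauchy--Schwarz, every unit $\bu$ satisfies
\[
|\langle\nabla Q(\theta_1),\bu\rangle|\le\zeta\sum_iw_ig_i^2|\langle\bv_i,\bu\rangle|\le\zeta\|G\|_{(4)}^2\le C\zeta ht\le Cc_1\sqrt t .
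\]
On the boundary of $\mathcal B$ we therefore have $Q(\theta)-Q(\theta_1)\ge-Cc_1t+t/(2e)$, which is positive for small $c_1$. Since $Q$ is strictly convex, it has a unique minimizer, and this minimizer lies in $\mathcal B$. Now \eqref{eq:inball} and \eqref{eq:clip} finish the proof.
\end{proof}

For random $\z_i$ the relevant quantity is
\[
\lambda=\min_{\theta\in V,\ \|\theta\|=1}\E\big[\varphi(q_{\theta^*}(\z))\,q_\theta(\z)^2\big].
\]
It is positive for every density $f$, because a nonzero polynomial vanishes only on a null set.

\begin{theorem}\label{thm:rec}
Let $0<\eps\le1/(\zeta F)$. If $N\ge C(d+\log\frac1\delta)/(\lambda\eps^2)$, then $\|\bar\theta-\theta^*\|\le\eps$ with probability at least $1-\delta$. In particular, under the Ball Assumption it suffices that
\[
N\ge\frac{C\,d^2\,(d+\log\frac1\delta)}{\kappa\,\omega\,\eps^2}.
\]
\end{theorem}
\begin{proof}
Let $H(\theta)=\E[\varphi(q_{\theta^*}(\z))q_\theta(\z)^2]$. The quadratic forms $\theta\mapsto w_iq_\theta(\z_i)^2$ are i.i.d. with mean $H$, and each is at most $\zeta F^2\|\theta\|^2\le(\zeta F^2/\lambda)H(\theta)$. By (F3), their sum is at least $NH/2$, except with probability $p\exp(-N\lambda/(8\zeta F^2))$. This is at most $\delta/2$, since $N\lambda\ge C\zeta^2F^2(d+\log\frac1\delta)$. Conditionally on the $\z_i$, apply Lemma~\ref{lem:fixed} with $a^2=2/(N\lambda)$. For the last claim, Lemma~\ref{lem:ball} gives $\lambda\ge\kappa\omega/(27d^2)$.
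\end{proof}

For the lower bound let $\omega_B=\min_{[0,B]}\varphi$. It equals $\omega$ when $B=\beta F$.

\begin{theorem}\label{thm:reclower}
Let $0<\kappa\le1$ and $0<\eps\le\min\{\beta/3,1/\zeta\}$. There is a density $f$ on the unit ball, satisfying the Ball Assumption, with the following property. If an estimator is within $\eps$ of $\M^*$ in spectral norm with probability at least $1-\delta$ for every $\theta^*\in\K_1$, then
\[
N\ge\frac{c\,d^2\,(d+\log\frac1\delta)}{\zeta\,\kappa\,\omega_B\,\eps^2}.
\]
\end{theorem}
\begin{proof}
Let $f=\kappa U+(1-\kappa)U'$, where $U'$ is uniform on the centered ball of radius $\kappa^{1/4}$. By Lemma~\ref{lem:ball}, $\E_f\langle\bu,\z\rangle^4\le6\kappa/d^2$ for unit $\bu$.

Extend $\be_1,\be_2$ to a maximal family of unit vectors $\bu_1,\dots,\bu_K$ with $|\langle\bu_j,\bu_k\rangle|\le1/2$ for $j\ne k$. The $2K$ caps $\{\bu:\pm\langle\bu,\bu_j\rangle>1/2\}$ cover the sphere, and each has normalized measure at most $e^{-d/8}$. Hence $K^2\ge2K\ge e^{d/8}$. Choose $\tau\in[0,B]$ with $\varphi(\tau)=\omega_B$, and let $\theta_j=(3\eps\,\bu_j\bu_j^\top,\tau)\in\K_1$. The spectral distance between two of these matrices is $3\eps\sqrt{1-\langle\bu_j,\bu_k\rangle^2}>2\eps$. So the estimator identifies $j$ with probability at least $1-\delta$.

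All the $q_{\theta_j}$ take values in $[-\tau,-\tau+3\eps]\subseteq[-b,b]$. On that interval $\varphi\le e^3\omega_B$, by Lemma~\ref{lem:noise}(i). By Lemma~\ref{lem:noise}(iii), each observation contributes at most
\[
9e^3\zeta\omega_B\eps^2\ \E_f\big(\langle\bu_j,\z\rangle^2-\langle\bu_k,\z\rangle^2\big)^2\le C\zeta\omega_B\kappa\eps^2/d^2
\]
to the divergence between $\theta_j$ and $\theta_k$. Now apply (F4).
\end{proof}

When $B=\beta F$, the two bounds differ by a factor $O(\zeta)$. For Logistic, Laplace and Hyperbolic secant noise $\zeta$ is an absolute constant, so the dependence on $\kappa$ and $\omega$ is then optimal as well.

\subsection{What Does the Semi-Definite Constraint Cost?}
Since $\M^*$ is p.s.d., one might expect that it helps to keep this constraint during the minimization. For the spectral norm it can hurt, to the full extent that \eqref{eq:growth} allows.

\begin{theorem}\label{thm:psd}
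Let $\hat\theta=(\hat\M,\hat\tau)$ minimize $R_N$ over $\K_d$.
\begin{enumerate}
\item[(i)] Under the Ball Assumption, if $N\ge CTd^2(\Lambda d^2+\log\frac1\delta)/(\kappa\omega\eps^2)$, then $\|\hat\theta-\theta^*\|\le\eps$ with probability at least $1-\delta$.
\item[(ii)] Let the noise be Logistic and $\beta=B=F=1$. For every sufficiently large even $d$, there are $\theta^*\in\K_d$ and a density satisfying the Data and Ball Assumptions with $\kappa=1/2$ such that
\[
\liminf_{N\to\infty}\ \Pr\Big(\|\hat\M-\M^*\|_2>c\,d^2/\sqrt N\Big)\ge0.4 .
\]
\end{enumerate}
\end{theorem}
Part (i) follows from Theorem~\ref{thm:loss} and \eqref{eq:growth}. Part (ii) is proved in Appendix~\ref{app:psd}, and the idea is as follows. On the kernel of $\M^*$, the constraint pushes the diagonal entries upward by about $d^{3/2}/\sqrt N$ on average. A suitable density ties each of these entries to one entry of a single row. The biases then add up along that row to a vector that is $\sqrt d$ times longer. On the same instance, Theorem~\ref{thm:rec} gives error $O(d^{3/2}/\sqrt N)$ for $\bar\M$.

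\subsection{Rank-Deficient Case}
The truncation scheme of \citet{ALP} now works with polynomially many samples. It does not need to know the rank.

\begin{corollary}\label{cor:rank}
In the setting of Theorem~\ref{thm:rec}, let $\bar\M_\eps$ be obtained from $\bar\M$ by setting to zero all eigenvalues that are at most $\eps$. With probability at least $1-\delta$, we have $\|\bar\M_\eps-\M^*\|_2\le2\eps$ and $\rank\bar\M_\eps\le\rank\M^*$. On the same event, the ranks are equal if every nonzero eigenvalue of $\M^*$ exceeds $2\eps$.
\end{corollary}
\begin{proof}
If $\|\bar\M-\M^*\|_2\le\eps$, then the ordered eigenvalues of the two matrices differ by at most $\eps$, by Weyl's inequality. This gives both claims about the rank. The norm bound follows from $\|\bar\M_\eps-\bar\M\|_2\le\eps$.
\end{proof}

\subsection{Using All Pairs of Points}
Suppose now that $\x_1,\dots,\x_n$ are i.i.d., and that each difference $\x_i-\x_j$ with $i<j$ is labeled using its own independent noise term. The differences are dependent, but Lemma~\ref{lem:fixed} requires only that the labels be independent given the points.

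\begin{theorem}\label{thm:pairs}
Suppose that the covariance matrix of $\x_1$ is at least $\mu I$ with $\mu>0$, and that its support has diameter at most $\sqrt F$. Compute $\bar\theta$ from all $\binom n2$ labeled pairs. If $0<\eps\le1/(\zeta F)$ and
\[
n\ge\frac{CF}{\mu}\bigg(\frac{\sqrt{d+\log(1/\delta)}}{\sqrt\omega\,\eps}+\log\frac d\delta\bigg),
\]
then $\|\bar\theta-\theta^*\|\le\eps$ with probability at least $1-\delta$.

If the points are uniform on the centered ball of radius $1/2$, we may take $F=1$ and $\mu=1/(4d+8)$. In that case, for $\eps\le\min\{\beta/3,1/\zeta\}$, any estimator with this guarantee for all $\theta^*\in\K_1$ needs $n\ge cd\sqrt{d+\log(1/\delta)}/(\sqrt{\zeta\omega_B}\,\eps)$.
\end{theorem}
\begin{proof}
Note that $\mu\le F$, so $n\ge4$. Take disjoint index sets $J_1,J_2$, each of size $m=2\lfloor n/4\rfloor\ge n/4$. For $i\in J_k$ let $\x_i^\circ$ be $\x_i$ minus the average of its group, and let $S_k=\sum_{i\in J_k}\x_i^\circ(\x_i^\circ)^\top$. Split $J_k$ into $m/2$ disjoint pairs $\{i,j\}$. Then $S_k$ dominates the sum of the matrices $\frac12(\x_i-\x_j)(\x_i-\x_j)^\top$ over these pairs. These matrices are independent, have mean at least $\mu I$, and have norm at most $F/2$. By (F3), $S_1,S_2\succeq(m\mu/4)I$, except with probability $2de^{-m\mu/(8F)}\le\delta/2$.

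Given $\theta=(\M,\tau)\in V$, form the $m\times m$ matrix $Y=(q_\theta(\x_i-\x_j))_{i\in J_1,j\in J_2}$. Centering its rows and columns does not increase the Frobenius norm, and it leaves the entries $-2(\x_i^\circ)^\top\M\x_j^\circ$. Hence
\[
\|Y\|_F^2\ge4\tr(\M S_1\M S_2)\ge(m\mu/2)^2\|\M\|_F^2 .
\]
Looking at the entry of $Y$ of least absolute value gives $|\tau|\le F\|\M\|_2+\|Y\|_F/m$. Together these yield $\|\theta\|\le20F\|Y\|_F/(n\mu)$. The upper bound follows from Lemma~\ref{lem:fixed} with $a=20F/(n\mu\sqrt\omega)$.

For the lower bound, every difference $\z$ has $|\z|\le1$ and $\E\langle\bu,\z\rangle^4\le16\,\E\langle\bu,\x_1\rangle^4\le3/d^2$. Given the points, the divergence between two hypotheses is a sum over the labeled pairs. So the proof of Theorem~\ref{thm:reclower} applies with $\kappa=1$ and $N=\binom n2$.
\end{proof}

The last argument with $N=n/2$ shows that disjoint pairs require $\Omega(d^3/\eps^2)$ points on the same distribution. Using all pairs reduces this to its square root.

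\section{Related Work on Linear DML}\label{sec:related}

The model, the likelihood approach and the truncation scheme are those of \citet{ALP}, which is the closest work. They pose the minimization over all $\M\succeq0$ and $\tau\ge0$, while their uniform convergence argument covers the bounded set $\K_d$. We have taken the empirical minimizer over that set.

\subsection{Generalization Bounds for Metric Learning}
\citet{VB} and \citet{CGY} prove bounds of order $N^{-1/2}$ for norm-constrained metrics, and the former also give lower bounds in an agnostic setting. The $r/\eps^2$ branch of Theorem~\ref{thm:loss} is a Rademacher bound of this standard kind. \citet{JMN} learn low-rank metrics from noisy triplet comparisons on a fixed point set. They obtain excess loss of order $N^{-1/2}$, a lower bound that matches up to logarithms for a particular choice of the parameters, and Frobenius error of order $N^{-1/4}$. Theorem~\ref{thm:losslower} is for labeled pairs and covers every combination of $d$, $r$ and small $\eps$.

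\subsection{Fast Rates for Empirical Loss Minimization}
The proof of Theorem~\ref{thm:loss} follows the localization method of \citet{BBM}. For convex parameter sets of dimension $p$, \citet{PZ} prove an $O((p+\log\frac1\delta)/N)$ bound for Lipschitz losses that are strongly convex in the prediction. Their result does not need a correctly specified model. It gives the $d^2/\eps$ branch for $r=d$ and Logistic noise, with a factor $e^{b}$ where we have $O(1+b^2)$. It does not cover $r<d$, or the Laplace loss, which is linear on a half-line.

\citet{ZK} bound covering numbers of images of polynomial maps. Their bound involves the logarithm of the ambient dimension, which would cost a factor $\log d$ here. Lemma~\ref{lem:pack} avoids it by adapting the argument that a matrix close to the identity has high rank \citep[see][]{Alon}.

\subsection{Matrix Estimation in Spectral Norm}
Our model is a generalized linear trace regression with rank-one covariates. \citet{FGZ} give Frobenius and nuclear norm bounds for such regressions with sub-Gaussian covariates. Closest to Theorem~\ref{thm:rec} is the estimator of \citet{LJJVY}, which corrects a pilot estimate by a matrix Catoni step and controls the spectral norm. It uses the covariate distribution, and its bound has a factor logarithmic in $d/\delta$. Solving an unconstrained problem and then projecting is the strategy of \citet{GKKT} in quantum tomography, where the model is linear and the measurements are chosen by the experimenter.

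Linear expansions of $M$-estimators with about $p^{3/2}$ samples go back to \citet{Portnoy}. Our control of the Hessian is the self-concordance argument of \citet{Bach}. Lemma~\ref{lem:noise}(i) is a known property of bi-log-concave distribution functions \citep{DKW}, and Lemma~\ref{lem:noise}(iv) is a form of the classical variance bound for bounded log-likelihood ratios.

\section{Conclusion and Discussion}\label{sec:concl}

We have determined how many noisy labels are needed to predict well and to recover the metric. The two tasks behave differently. Low rank makes prediction cheaper, and for bounded rank the cost is bounded independently of the dimension. Recovery in spectral norm needs order $d^3/\eps^2$ labels at every rank. An optimal method for recovery first optimizes over all symmetric matrices and only then makes the result p.s.d.

\subsection{Limitations}
Theorems~\ref{thm:loss} and~\ref{thm:losslower} match in $d$, $r$, $\eps$ and $\delta$. They do not settle the dependence on $b$: even when $B=b$, a gap polynomial in $\zeta$, $T$ and $\Lambda$ remains. When $r\ll d\ll1/\eps$, the estimator of Theorem~\ref{thm:loss} solves a non-convex problem, and we do not know an efficient method with the same guarantee for every $f$. Theorem~\ref{thm:psd}(ii) is asymptotic in $N$.

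Like \citet{ALP}, we assume that the noise distribution is known. Theorem~\ref{thm:pairs} needs independent noise across pairs, so it does not cover labels derived from class memberships of the individual points. Our results are theoretical, and we have not optimized the constants.

\appendix

\section{Standard Inequalities}\label{app:tools}
In this appendix the constants are absolute. All our function classes are continuously parametrized by subsets of a Euclidean space, so the suprema are measurable.

\paragraph{(F1) Talagrand's inequality} \citep[in the form of][]{Massart}. Let $X_1,\dots,X_N$ be independent. Suppose that every $g\in\G$ satisfies $\E g(X_i)=0$, $|g(X_i)|\le A$ and $\sum_i\E g(X_i)^2\le\sigma^2$. Let $Z=\sup_g|\sum_ig(X_i)|$ and $x>0$. Then $Z\le2\E Z+C(\sigma\sqrt x+Ax)$ with probability at least $1-e^{-x}$.

\paragraph{(F2) Symmetrization, contraction and chaining} \citep{LT}. Let the $X_i$ be i.i.d., let $P_N$ be their empirical measure, and let $\sigma_i$ be independent uniform signs. Put $\Rad(\G)=\E\sup_{g\in\G}|\frac1N\sum_i\sigma_ig(X_i)|$. Then $\E\sup_g|P_Ng-\E g|\le2\Rad(\G)$. Composing the values $g(X_i)$ with $L$-Lipschitz maps that fix $0$, and that may depend on $X_i$, multiplies $\Rad$ by at most $2L$. Consequently, if $|g|\le A$ for all $g\in\G$, the radius $s_\G=\sup_g(P_Ng^2)^{1/2}$ satisfies
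\begin{equation}\label{eq:radius}
\E s_\G^2\le\sup_g\E g^2+8A\,\Rad(\G).
\end{equation}
If $0\in\G$ and $\mathcal N(\G,\alpha)$ is the covering number in $L_2(P_N)$, then
\begin{equation}\label{eq:dudley}
\Rad(\G)\le\frac C{\sqrt N}\,\E\int_0^{s_\G}\sqrt{\log\mathcal N(\G,\alpha)}\,{\rm d}\alpha .
\end{equation}

\paragraph{(F3) Matrix Chernoff bound} \citep{Tropp}. Let $S$ be a sum of independent p.s.d. $k\times k$ matrices of norm at most $A$, and let $\E S\succeq\nu I$. Then $S\succeq\frac\nu2I$ with probability at least $1-ke^{-\nu/(8A)}$.

\paragraph{(F4) Testing.} Consider $K\ge2$ distributions with pairwise Kullback--Leibler divergences at most $D$. If a test identifies each of them with probability at least $1-\delta\ge7/8$, then $6D\ge\log K+\log(1/\delta)$. Indeed, Fano's inequality gives $D\ge\frac78\log K-\log2$, and the Bretagnolle--Huber inequality gives $D\ge\log\frac1{4\delta}\ge\log2$ \citep[Chapter 2]{Tsy}. Thus $\log K\le3D$ and $\log(1/\delta)\le3D$.

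\section{Proofs of Lemmas~\ref{lem:noise} and~\ref{lem:ball}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
On $[-b,b]$ the function $\psi=\varphi/\Phi$ is nonincreasing and at most $\zeta$.

(i) Clearly $\varphi\le\psi\le\zeta$. For $u\le v$ we have $\varphi(v)/\varphi(u)\le\Phi(v)/\Phi(u)\le e^{\zeta(v-u)}$. Applying this to $-v\le-u$ bounds $\varphi(u)/\varphi(v)$, because $\varphi$ is even.

(ii) The ratio equals $\psi(u)+\psi(-u)$. This lies between $\psi(0)=2\varphi(0)$ and $2\zeta$.

(iii) We have $\frac{\partial}{\partial v}\kl(u,v)=(\Phi(v)-\Phi(u))\,\varphi(v)/(\Phi(v)\Phi(-v))$. Integrate from $u$ to $v$ and use (ii).

(iv) For all real $x$,
\[
x^2\le(2+\max\{x,0\})(e^{-x}-1+x).
\]
For $x\le0$ this follows from the Taylor series. For $x\ge0$ the right side minus the left is $(2+x)e^{-x}-2+x$, which vanishes at $0$ and has derivative $1-(1+x)e^{-x}\ge0$. Now $X=\log(\Phi(\ell u)/\Phi(\ell v))$ satisfies $X\le T$, $\E e^{-X}=1$ and $\E X=\kl(u,v)$. Hence $\E X^2\le(2+T)\kl(u,v)$. Finally, $2+T\le4T$ because $T\ge\log2$.
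\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Under $U$ the length and the direction of $\z$ are independent, and $\E|\z|^k=d/(d+k)$. The fourth moments of the sphere then give
\[
\E_U(\z^\top\M\z)^2=\frac{(\tr\M)^2+2\|\M\|_F^2}{(d+2)(d+4)} .
\]
Taking $\M=\bu\bu^\top$ proves the last claim. Next write
\[
q_\theta(\z)=\z^\top\M_0\z+s\Big(|\z|^2-\frac d{d+2}\Big)+\nu,\qquad \nu=\frac{sd}{d+2}-\tau .
\]
The three terms are orthogonal in $L_2(U)$, which gives the identity in \eqref{eq:ball}. For $d\ge2$, the coefficients of $\|\M_0\|_F^2$ and $s^2$ there are at least $1/(3d^2)$. Since $\tau^2\le2s^2+2\nu^2$,
\[
\|\theta\|^2\le3\big(\|\M_0\|_F^2+s^2+\tau^2\big)\le9\big(\|\M_0\|_F^2+s^2+\nu^2\big)\le27d^2\,\E_Uq_\theta^2 .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
Write $\G=\G_\rho$, and let $\Q=\{q_{\theta-\theta^*}:\theta\in\K_r,\ \Ex(\theta)\le\rho\}$. We have $\|\M-\M^*\|_F\le2\beta\sqrt r$ on $\K_r$, and $\E\|\sum_i\sigma_i\z_i\z_i^\top\|_F\le F\sqrt N$. So contraction and Cauchy--Schwarz give
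\[
\Rad(\G)\le2\zeta\,\Rad(\Q)\le2\zeta(2\beta F\sqrt r+B)/\sqrt N\le6\zeta b\sqrt{r/N}.
\]

Now assume $\rho\ge\bar\rho$, and put $\nu=rd/N\le2\rho$. We first bound the empirical radius $s_\Q$. Apply Lemma~\ref{lem:pack} with $\Pi\theta=N^{-1/2}(q_\theta(\z_i))_{i\le N}$. A maximal packing is a cover, so
\begin{equation}\label{eq:cover}
\log\mathcal N(\Q,\alpha)\le8rd\log(10s_\Q/\alpha)\qquad\text{for }0<\alpha\le s_\Q .
\end{equation}
By \eqref{eq:dudley}, $\Rad(\Q)\le C(\nu\,\E s_\Q^2)^{1/2}$. Each $q\in\Q$ satisfies $|q|\le2b$, and $\E q^2\le\rho/\omega^2$ by Lemma~\ref{lem:noise}(iii). Thus \eqref{eq:radius} gives $\E s_\Q^2\le\rho/\omega^2+Cb(\nu\,\E s_\Q^2)^{1/2}$. As $\varphi$ is a density, $2b\omega\le1$. Solving the inequality yields
\begin{equation}\label{eq:sQ}
\omega^2\,\E s_\Q^2\le C\rho .
\end{equation}

The loss is $\zeta$-Lipschitz, so $s_\G\le\zeta s_\Q$ and $\mathcal N(\G,\alpha)\le\mathcal N(\Q,\alpha/\zeta)$. By \eqref{eq:cover} and Cauchy--Schwarz, if $s_\G>0$ then
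\begin{align*}
\Big(\int_0^{s_\G}\sqrt{\log\mathcal N(\G,\alpha)}\,{\rm d}\alpha\Big)^2
&\le8rd\,s_\G^2\log\frac{10e\zeta s_\Q}{s_\G}
=8rd\,s_\G^2\Big(\Lambda+\log\frac{10\omega s_\Q}{s_\G}\Big)\\
&\le8rd\,\big(\Lambda s_\G^2+100\,\omega^2s_\Q^2\big).
\end{align*}
The last step uses $\log x\le x^2$. The final bound is trivial if $s_\G=0$. By \eqref{eq:radius}, $\E s_\G^2\le4T\rho+8T\,\Rad(\G)$. Combining this with \eqref{eq:dudley} and \eqref{eq:sQ}, we obtain
\[
\Rad(\G)^2\le C\nu\big(\Lambda\,\E s_\G^2+\rho\big)\le C\bar\rho\,\big(\rho+\Rad(\G)\big).
\]
Hence $\Rad(\G)\le C(\sqrt{\rho\bar\rho}+\bar\rho)\le C\sqrt{\rho\bar\rho}$. \qed

\section{Proof of Theorem~\ref{thm:psd}(ii)}\label{app:psd}
The constants in this appendix are absolute.

\paragraph{The instance.} Let $d=2m$, $\M^*=\frac12\,{\rm diag}(I_m,0_m)$ and $\tau^*=\frac12$. Consider the measure that gives weight $\frac12$ to $U$, weight $\frac14$ to the point $\be_1/2$, and weight $\frac1{4m}$ to each point $(\be_1+\be_j)/2$ with $j>m$. Obtain $f$ by spreading each atom uniformly over a small ball around it. For Logistic noise the Fisher information is the quadratic form $\|\theta\|_H^2=\E_f[\varphi(q_{\theta^*})q_\theta^2]$, and $\varphi(q_{\theta^*})$ lies between two positive constants. The form $\E_Uq_\theta^2$ is positive definite, so by continuity we can take the balls small enough that, uniformly in $\theta\in V$,
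\begin{equation}\label{eq:H}
\|\theta\|_H^2\asymp\E_Uq_\theta^2+q_\theta(\be_1/2)^2+\frac1m\sum_{j>m}q_\theta\big((\be_1+\be_j)/2\big)^2 .
\end{equation}

\paragraph{The limit distribution.} We use the following theorem on constrained maximum likelihood \citep{SL,Geyer}. Suppose that the parameter set is closed and convex, the log-likelihood has bounded derivatives up to order three near $\theta^*$, the Fisher information is positive definite, and the estimator is consistent. Then $\sqrt N(\hat\theta-\theta^*)$ converges in distribution to the projection $\Delta$ of $G$ onto the tangent cone of the parameter set at $\theta^*$. Here $G$ is a standard Gaussian vector of the Euclidean space $(V,\|\cdot\|_H)$, and the projection is taken in that space.

These conditions hold here, and consistency follows from part (i). Let $\pi\theta$ be the lower right $m\times m$ block of the matrix in $\theta$. The only active constraint at $\theta^*$ is $\M\succeq0$, so the tangent cone is $\{\theta:\pi\theta\succeq0\}$. Let $D$ be the matrix part of $\Delta$. By the portmanteau theorem, it suffices to show that $\|D\|_2>cd^2$ with probability at least $0.4$.

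\paragraph{The information about the block.} For a symmetric $m\times m$ matrix $Y$, let $\iota Y$ be the element of $\pi^{-1}(Y)$ of least $H$-norm. Thus $\iota$ is a linear bijection onto the orthogonal complement of $\ker\pi$. We claim that
\begin{equation}\label{eq:iota}
\|\iota Y\|_H\le C\|Y\|_F/d\quad\text{for all }Y,\qquad \|\iota Y\|_H\ge c\|Y\|_F/d\quad\text{if }\tr Y=0 .
\end{equation}
For the upper bound, let $\M$ have lower right block $Y$. Set $M_{1j}=M_{j1}=-M_{jj}/2$ for $j>m$, set $M_{ii}=-\tr Y/(m-1)$ for $2\le i\le m$, and set all other entries to zero. Then $\tr\M=0$ and $\|\M\|_F^2\le4\|Y\|_F^2$. For $\theta=(\M,0)$, the last two terms of \eqref{eq:H} vanish, and the first is at most $8\|Y\|_F^2/d^2$ by \eqref{eq:ball}.

For the lower bound, let $\theta=(\M_0+sI,\tau)$ with $\tr\M_0=0$ and $\pi\theta=Y$. Since $\tr Y=0$, we have $\|\M_0\|_F\ge\|Y-sI_m\|_F\ge\|Y\|_F$. Now use \eqref{eq:H} and \eqref{eq:ball}.

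\paragraph{The block has large trace.} Define a centered Gaussian symmetric matrix $W$ by requiring $\tr(WY)=\langle G,\iota Y\rangle_H$ for all $Y$. Then $\tr(WY)$ has variance $\|\iota Y\|_H^2$. For large $d$, each of the following events has probability at least $0.99$.
\begin{itemize}
\item $\|G\|_H\le10d$. This follows from $\E\|G\|_H^2=p\le d^2$.
\item $\|W\|_2\le C/\sqrt d$. By \eqref{eq:iota}, $\x^\top W\x$ has variance at most $C/d^2$ for unit $\x$, and we take a union bound over a $\frac14$-net.
\item $\|W\|_F\ge c$. By \eqref{eq:iota}, the traceless part of $W$ has covariance at least $c/d^2$ times the identity, on a space of dimension at least $m^2/2$. So $\|W\|_F^2$ stochastically dominates $c/d^2$ times a $\chi^2$ variable with that many degrees of freedom.
\end{itemize}
Let $W_+$ be the positive part of $W$. Since $W$ and $-W$ have the same distribution, $\|W_+\|_F^2\ge\frac12\|W\|_F^2$ with probability at least $\frac12$. All four events hold together with probability at least $0.47$, and we now assume that they do.

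Let $X=\pi\Delta\succeq0$. The tangent cone is the orthogonal sum of $\ker\pi$ and the cone $\{\iota Y:Y\succeq0\}$, so $\iota X$ is the projection of $G$ onto the latter. Hence
\[
\tr(WX)=\|\iota X\|_H^2\qquad\text{and}\qquad\tr(WY)\le\|\iota X\|_H\,\|\iota Y\|_H\quad\text{for all }Y\succeq0 .
\]
Taking $Y=W_+$ and using \eqref{eq:iota} gives $\|\iota X\|_H\ge cd\,\|W_+\|_F\ge cd$. Therefore
\[
cd^2\le\tr(WX)\le\|W\|_2\tr X,\qquad\text{and so}\qquad\sum_{j>m}D_{jj}=\tr X\ge c\,d^{5/2}.
\]

\paragraph{The trace passes to the first row.} For $j>m$,
\[
2D_{1j}+D_{jj}=4\big[q_\Delta((\be_1+\be_j)/2)-q_\Delta(\be_1/2)\big].
\]
By \eqref{eq:H} and Cauchy--Schwarz,
\[
\Big|\sum_{j>m}(2D_{1j}+D_{jj})\Big|\le Cm\|\Delta\|_H\le Cm\|G\|_H\le Cd^2 .
\]
For large $d$ it follows that $|\sum_{j>m}D_{1j}|\ge cd^{5/2}$. Thus $\|D\|_2\ge m^{-1/2}|\sum_{j>m}D_{1j}|>cd^2$. \qed

\end{document}
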